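\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem,geometry}
\usepackage[authoryear,round]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbb{I}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sech}{\operatorname{sech}}
\newcommand{\full}{\mathrm{full}}
\title{\textbf{Exact Oversampling Thresholds for Functional\\ Difference-in-Differences in a Fourier Basis}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine how many irregularly timed measurements per curve are needed to estimate a functional treatment effect in a two-period difference-in-differences design with $n$ units. Curves are bounded and lie in a $q$-dimensional Fourier span, errors are Gaussian, and nuisance functions are Lipschitz in one covariate. Each curve is measured at $m$ independent uniform times whose joint law with the curves is unrestricted. If $q/\log n\to\infty$ and $m/q\to c\in(1,\infty)$, the minimax $L^2$ rate is $n^{-1/2}$ for $c>\pi/(4-\pi)\approx3.66$. Otherwise it is $n^{-s/(1+s)+o(1)}$, where $s$ solves $(4c/\pi)\int_0^1v^{2s}(1+v^2)^{-1}dv=1$. For fixed $q\geq3$, we obtain the exact order for every $m$. Root-$n$ estimation is then possible if and only if $m\geq2q$, in which case the multiplier bands of Nie, Ling and Ran are valid without their requirement $m/(n\log n)\to\infty$. The proofs use potential theory and symmetrization to identify the tail exponent of the least-squares variance in trigonometric regression at random times.
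\end{abstract}

\section{Introduction}\label{sec:intro}
Daily profiles are often recorded at irregular times. Spot readings and intermittent transmissions leave parts of the day thinly covered, and the parts that are missed may be related to the unit's outcome. A common response is to fit each curve in a Fourier basis and analyze the fitted curves. This needs no model for the measurement times, but the fit is unstable wherever measurements are scarce. We ask how many measurements are needed before this instability stops slowing population inference, and whether any other method could manage with fewer.

\citet{nie} extend doubly robust difference-in-differences \citep[DiD;][]{santanna} to curves and construct simultaneous bands. For curves in a fixed span, their Proposition~2(i) asks for well-conditioned Gram matrices and $m/(n\log n)\to\infty$. It does not require the times to be independent of the curves. They leave fixed-sparse and general irregular designs open. \citet{heinrichs} show that, for curves smoothed on a grid, individual errors need not be $o_p(n^{-1/2})$. Minimax theory for functional means gives the order of the required sampling density under deterministic designs or times independent of the curves \citep{cai,berger,kassi}.

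When times and curves may be dependent, the basis model is a correlated random coefficient panel. \citet{chamberlain} treats its regular case, which needs a finite expected inverse Gram matrix. \citet{graham} use trimming in the irregular case with as many measurements as coefficients. \citet{seifert} show that polynomial fits at random points can have infinite unconditional variance. For the Fourier basis, the Gram matrix is that of a random Vandermonde matrix. It is well conditioned with high probability when $m$ is a large multiple of $q\log q$ \citep{bass,cohen}. For $m$ proportional to $q$, \citet{ryan} compute its limiting moments, \citet{tucci} bound extreme singular values, and \citet{nordio} observe numerically that the least-squares error diverges well before the matrix is square. The inverse-moment bounds of \citet{mourtada} use a small-ball exponent that deteriorates with $q$ for this basis. We are not aware of an earlier determination of the critical ratio $m/q$.

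We consider bounded curves in a $q$-dimensional Fourier span, uniform random times, Gaussian errors and Lipschitz nuisance functions. We compute the tail exponent of the least-squares variance and show that the critical ratio, as $q\to\infty$, is $\pi/(4-\pi)$. When $q/\log n\to\infty$ and the dependence between times and curves is unrestricted, this ratio limits every estimator, and we obtain the minimax exponent at every ratio above one. For fixed $q$ the threshold is different: it is exactly $m=2q$.

Sections~\ref{sec:method}--\ref{sec:inference} give the estimators, the minimax results and their consequences for inference. Section~\ref{sec:discussion} discusses their scope. All proofs are in the Appendix.

\section{Methodology}\label{sec:method}
\subsection{Setup and Notation}
For odd $q\geq3$, let $\cS_q$ be the real trigonometric polynomials on $[0,1]$ of degree at most $(q-1)/2$. Its orthonormal Fourier basis $\bm b(t)$ satisfies $|\bm b(t)|^2=q$. Each of $n$ i.i.d.\ units has a covariate $X_i$, a treatment indicator $D_i$, and curves $Y_{i0},Y_{i1}\in\cS_q$ for the periods before and after treatment. We observe $X_i$, $D_i$, the times $t_{iTj}$ and
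\[
 Z_{iTj}=Y_{iT}(t_{iTj})+\varepsilon_{iTj},\qquad T=0,1,\quad j=1,\ldots,m.
\]
Both $q$ and $m$ may depend on $n$. Write $\Delta Y=Y_1-Y_0$, and let $\|\cdot\|_2$ be the $L^2[0,1]$ norm.

\subsection{Target Estimand}
Put $\pi_0(x)=P(D=1\mid X=x)$, $p_0=P(D=1)$ and $\mu_0(x)=\E(\Delta Y\mid X=x,D=0)$. We maintain consistency, no anticipation, conditional parallel trends and overlap, as in Assumption~1 of \citet{nie}. The functional average treatment effect on the treated is then
\[
 \tau_0=\E\{\Delta Y-\mu_0(X)\mid D=1\}.
\]

\subsection{Cross-fitted Doubly Robust Estimator}
We use the estimator of \citet{nie} with the bin learners of their Proposition~3. Split the units into a fixed number $K\geq2$ of balanced folds $\mathcal I_k$, and split the covariate range $[0,1]$ into $\lceil n^{1/3}\rceil$ equal bins. Given input curves $\Delta_1,\ldots,\Delta_n$, set
\begin{equation}\label{eq:est}
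 \widehat\tau[\Delta]=\frac1{\sum_iD_i}\sum_{k=1}^K\sum_{i\in\mathcal I_k}
 \left\{D_i-\frac{(1-D_i)\widehat\pi^{(-k)}(X_i)}{1-\widehat\pi^{(-k)}(X_i)}\right\}
 \{\Delta_i-\widehat\mu^{(-k)}(X_i)\}.
\end{equation}
In a bin with $N$ training units, $N_1$ of them treated, $\widehat\pi^{(-k)}$ is $(N_1+1/2)/(N+1)$, clipped to $[c_0/2,1-c_0/2]$, where $c_0$ is the overlap constant. The fit $\widehat\mu^{(-k)}$ is the mean input of the bin's training controls, or of all training controls if the bin has none. Empty averages are zero. The full-curve estimator is $\widehat\tau^{\full}=\widehat\tau[\Delta Y]$.

\subsection{Irregular Observation}
For distinct times $t_1,\ldots,t_m\in[0,1)$ with $m\geq q$, define the Gram matrix and the \emph{variance factor}
\begin{equation}\label{eq:Lambda}
 \Gamma=\frac1q\sum_{j=1}^m\bm b(t_j)\bm b(t_j)^\top,\qquad
 \Lambda(t)=\frac{\bm b(t)^\top\Gamma^{-1}\bm b(t)}q
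 =\sup_{0\ne f\in\cS_q}\frac{f(t)^2}{\sum_jf(t_j)^2}.
\end{equation}
Given the curves and times, the least-squares fit $\widehat Y_{iT}(t)$ is unbiased, and its variance is $\Lambda_{iT}(t)$ times the error variance. Let $\widehat\tau$ be \eqref{eq:est} with inputs $\widehat Y_{i1}-\widehat Y_{i0}$. For $0<\lambda\leq1$, the trimmed estimator $\widehat\tau_\lambda$ replaces $\widehat Y_{iT}(t)$ by $\widehat Y_{iT}(t)\1\{\lambda\Lambda_{iT}(t)\leq1\}$.

\section{Asymptotic Theory}\label{sec:theory}
\subsection{Assumptions}
Fix $B\geq1$, $0<c_0\leq1/2$ and $\sigma>0$.
\begin{assumption}[Curves and nuisance functions]\label{ass:curves}
The curves lie in $\cS_q$ and satisfy $\|Y_T\|_\infty\leq B$. The covariate has a density on $[0,1]$ with values in $[1/B,B]$, and $c_0\leq\pi_0\leq1-c_0$. The maps $\pi_0$ and $x\mapsto\mu_0(x)\in L^2[0,1]$ are $B$-Lipschitz.
\end{assumption}
\begin{assumption}[Observation scheme]\label{ass:times}
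For each period $T$, the times $t_{T1},\ldots,t_{Tm}$ are i.i.d.\ uniform on $[0,1]$ given $(X,D)$. The errors are i.i.d.\ $N(0,\sigma^2)$ and independent of the covariate, treatment, curves and times.
\end{assumption}
The joint law of the times and curves is otherwise unrestricted. Let $\cP_{q,m}$ be the resulting model. We measure its difficulty by the minimax radius
\[
 r_n=\inf\Big\{r>0:\ \inf_{\widetilde\tau}\sup_{P\in\cP_{q,m}}P(\|\widetilde\tau-\tau_0\|_2>r)\leq1/10\Big\},
\]
where $\widetilde\tau$ ranges over all estimators. An estimator attains a rate if its $L^2$ error is $O_p$ of that rate, uniformly over the model. Our lower bounds hold whether the two periods share their times or use independent ones.

\subsection{Tail of the Variance Factor}
Under uniform sampling, the law of $\Lambda(t)$ does not depend on $t$; write $\Lambda=\Lambda(0)$. Define
\begin{equation}\label{eq:kappa}
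 \kappa(s)=\frac4\pi\int_0^1\frac{v^{2s}}{1+v^2}\,dv,\qquad s\geq0.
\end{equation}
This function decreases strictly and continuously from one to zero. For $c>1$, let $s(c)$ solve $c\kappa(s)=1$. Since $\kappa(1)=4/\pi-1$, we have $s(c)>1$ exactly when $c$ exceeds
\[
 c_*=\frac{\pi}{4-\pi}=3.6597\ldots.
\]
\begin{theorem}[Tail exponent and critical ratio]\label{thm:tail}
Let $t_1,\ldots,t_m$ be i.i.d.\ uniform, and let $1<c<\infty$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item For $0<s<s(c)$, there is $C=C(c,s)$ such that $P(\Lambda>x)\leq Cx^{-s}$ for all $q$, all $m\geq cq$ and all $x>0$.
\item If $q\to\infty$, $m/q\to c$, $x\to\infty$ and $\log x=o(q)$, then $P(\Lambda>x)=x^{-s(c)+o(1)}$.
\item If $c>c_*$, then $q/m\leq\E\Lambda\leq C(c)\,q/m$ whenever $m\geq cq$. If $c<c_*$, $q\to\infty$ and $m/q\to c$, then $\liminf q^{-1}\log\E\Lambda>0$.
\end{enumerate}
\end{theorem}
On a regular grid, $\Lambda=q/m$ as soon as $m\geq q$. Random times keep this order in expectation above $c_*$ and lose at least an exponential factor below it.

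The designs behind the lower bound contain a long, thinly sampled interval. With that interval rescaled to $[-1,1]$, their relative sampling intensity at $y$ is asymptotically
\[
 \left(\frac{1-\sqrt{1-y^2}}{1+\sqrt{1-y^2}}\right)^{s(c)}.
\]
The same construction with an empty interval gives only the smaller constant $\pi$ in place of $c_*$. Part (i) shows that no other pattern of times produces a heavier tail.

\subsection{Growing Basis Dimension}
\begin{theorem}[Minimax rate under proportional sampling]\label{thm:growing}
Under Assumptions~\ref{ass:curves}--\ref{ass:times}, suppose $q/\log n\to\infty$ and $m/q\to c\in(1,\infty)$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $c>c_*$, then $r_n\asymp n^{-1/2}$, and $\widehat\tau$ attains this rate.
\item If $c\leq c_*$, then $r_n=n^{-s(c)/\{1+s(c)\}+o(1)}$. For each $0<s<s(c)$, the estimator $\widehat\tau_\lambda$ with $\lambda=n^{-1/(1+s)}$ attains $n^{-s/(1+s)}$.
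\end{enumerate}
The upper bounds do not need $q/\log n\to\infty$.
\end{theorem}
For example, $\kappa(1/2)=(2\log2)/\pi$. Thus $\pi/(2\log2)\approx2.27$ measurements per basis function give the rate $n^{-1/3+o(1)}$.

\subsection{Fixed Basis Dimension}
\begin{theorem}[Minimax rate for fixed-sparse records]\label{thm:fixed}
Under Assumptions~\ref{ass:curves}--\ref{ass:times} with $q\geq3$ and $m$ fixed,
\[
 r_n\asymp\begin{cases}
 1,&m<q,\\
 n^{-1/3}(\log n)^{2(q-2)/3},&m=q,\\
 n^{-(m-1)/(m+2q-3)},&q<m<2q-1,\\
 (\log n/n)^{1/2},&m=2q-1,\\
 n^{-1/2},&m\geq2q.
 \end{cases}
\]
The rate is attained by $\widehat\tau$ for $m\geq2q$, and by $\widehat\tau_\lambda$ with suitable $\lambda$ for $q\leq m<2q$.
\end{theorem}
The two thresholds differ because the limits are taken in different orders. For fixed $m>q$, the extreme tail comes from units whose times all fall in one short interval. When $q/\log n\to\infty$, such units are too rare to appear, and locally thin sampling determines the rate.

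\section{Inference and Confidence Bands}\label{sec:inference}
\subsection{Simultaneous Confidence Bands}
Let $w_0=D-(1-D)\pi_0(X)/\{1-\pi_0(X)\}$. The full-curve efficient influence function is $\phi=p_0^{-1}[w_0\{\Delta Y-\mu_0(X)\}-D\tau_0]$.
\begin{corollary}[Bands from $2q$ measurements]\label{cor:band}
Fix $q$, $m\geq2q$ and $P\in\cP_{q,m}$. Then $\sqrt n(\widehat\tau-\tau_0)$ converges in $C[0,1]$ to a centered Gaussian process whose variance at $t$ is
\[
 \E\phi(t)^2+\frac{2\sigma^2\,\E\Lambda}{p_0^2}\,\E\frac{\pi_0(X)}{1-\pi_0(X)}.
\]
The multiplier band in Theorem~4 of \citet{nie}, computed from the least-squares curves, has its nominal asymptotic coverage if the grid's fill distance tends to zero and the number of multiplier draws tends to infinity.
\end{corollary}
For the 13-dimensional span in their simulations, 26 random times per curve therefore suffice as $n\to\infty$. With 25, Theorem~\ref{thm:fixed} excludes any band having both 95\% coverage and width $O_p(n^{-1/2})$ uniformly over the model.

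\subsection{Failure of Untrimmed Fits}
The minimax lower bounds use dependence between times and curves. Untrimmed curve fitting fails below $c_*$ even when they are independent.
\begin{corollary}[Pointwise error below the critical ratio]\label{cor:fail}
Suppose $q/\log n\to\infty$ and $m/q\to c\in(1,c_*)$. For every sequence of laws in $\cP_{q,m}$, every $t$ and every $\epsilon>0$,
\[
 P\big\{|\widehat\tau(t)-\tau_0(t)|>n^{1/\{2s(c)\}-1-\epsilon}\big\}\longrightarrow1.
\]
Thus the error is not $O_p(n^{-1/2})$, and it diverges if $c<\pi/(2\log2)$.
\end{corollary}

\section{Discussion}\label{sec:discussion}
In the Fourier model with uniform times, the number of measurements needed for root-$n$ estimation is proportional to the basis dimension. The constant is $2$ for a fixed basis and $\pi/(4-\pi)$ when $q/\log n\to\infty$. Neither can be lowered without restricting the model, for instance by making the times independent of the curves.

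The results assume exact span membership. For $1<c\leq c_*$ we determine the minimax exponent but not subpolynomial factors, so root-$n$ estimability at $c=c_*$ is unresolved. When $q\to\infty$ with $q=O(\log n)$, we do not determine the exact exponent for $c<c_*$. Simultaneous bands for a growing basis and exact constants for nonuniform times are not treated.

\appendix
\section*{Appendix: Proofs}
Identify $t\in\T=\mathbb R/\mathbb Z$ with $z=e^{2\pi\mathrm it}$, and write $z_j$ for the sample points. We use $|t|$ for circular distance to zero and $|G|$ for the measure of a set. Unmarked integrals are over $\T$, which has measure one. Chord length lies between $4$ and $2\pi$ times circular distance. Multiplication by $z^{(q-1)/2}$ identifies the complexification of $\cS_q$ with the polynomials of degree at most $q-1$. Suprema such as \eqref{eq:Lambda} are unchanged by complexification.

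The Poisson operator $\Pi_r$ multiplies the $k$th Fourier coefficient by $r^{|k|}$, and $\cD$ multiplies it by $2|k|$. For $|\alpha|\leq1$, the expansion $\log|z-\alpha|=-\operatorname{Re}\sum_{k\geq1}(\alpha\bar z)^k/k$ gives
\begin{equation}\label{eq:log}
 \Pi_r\log|\cdot-\alpha|=\log|\cdot-r\alpha|,\qquad
 \cD\log|\cdot-\alpha|=1-\mathsf P_\alpha.
\end{equation}
Here $\mathsf P_\alpha\geq0$ is the Poisson kernel, interpreted as a point mass if $|\alpha|=1$. The Fej\'er function $\cF_M(t)=\{\sin(\pi Mt)/(M\sin\pi t)\}^2$ has trigonometric degree $M-1$ and satisfies
\[
 \cF_M(0)=1,\qquad \cF_M(t)\leq\min\{1,(2M|t|)^{-2}\},\qquad \sum_{k=0}^{M-1}\cF_M(t-k/M)=1.
\]
Finally, define
\[
 R_\lambda(t,t')=q^{-1}\bm b(t)^\top\lambda(\lambda I+\Gamma)^{-1}\bm b(t'),\qquad
 H_{q,m}(\lambda)=\E R_\lambda(0,0).
\]
These definitions also make sense for $m<q$. Cauchy--Schwarz and rotation invariance give
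\begin{equation}\label{eq:ridge}
 R_\lambda(t,t)=\sup_{0\ne f\in\cS_q}\frac{f(t)^2}{q\|f\|_2^2+\lambda^{-1}\sum_jf(t_j)^2},\qquad
 H_{q,m}(\lambda)=\frac1q\E\tr\{\lambda(\lambda I+\Gamma)^{-1}\}.
\end{equation}

\subsection*{Green function of an arc}
For $0<a<1$, let $G_a=\{|t|<a/2\}$, $E_a=\T\setminus G_a$ and $\Omega_a=\widehat{\mathbb C}\setminus E_a$. Let $g_a$ be the Green function of $\Omega_a$ with pole at $z=1$, and put $b=\tan(\pi a/2)$. The M\"obius coordinate $y=-\mathrm i(z-1)/(z+1)$ equals $\tan\pi t$ on $\T$. In this coordinate $g_a=\log|(b+\sqrt{b^2-y^2})/y|$. Hence
\[
 g_a(t)=\operatorname{arcosh}\frac b{|\tan\pi t|}\ \text{ on }G_a,\qquad
 g_a=0\ \text{ on }E_a,\qquad A_a:=g_a(\infty)=\operatorname{arsinh}b.
\]
Let $\varpi$ be the harmonic measure of $\Omega_a$ at $z=1$, a probability measure on $E_a$. Up to a constant, $g_a(z)=-\log|z-1|+\int\log|z-\alpha|\,d\varpi(\alpha)$ \citep[Section~II.4]{saff}. By \eqref{eq:log},
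\begin{equation}\label{eq:Dg}
 \cD g_a=\delta_0-\varpi,
\end{equation}
where $\delta_0$ is the point mass at $t=0$.

\begin{lemma}[Exponential moments]\label{lem:arc}
We have $\int g_a=A_a$. For $s>0$,
\[
 \log\int e^{-2sg_a}\leq-2s\kappa(s)A_a,
\]
and the ratio of the two sides tends to one as $a\downarrow0$.
\end{lemma}
\begin{proof}
Let $\zeta$ and $\xi$ be independent, with densities $\pi^{-1}\sech y$ and $se^{-2s|y|}$ on $\mathbb R$. For $y\geq0$ and $A=A_a$,
\[
 |\{g_a>y\}|=\frac2\pi\arctan\frac{\sinh A}{\cosh y}
 =\frac1\pi\int_{y-A}^{y+A}\sech v\,dv=P(|\zeta-y|<A).
\]
The middle equality follows by differentiating in $A$. The last expression is even in $y$ and integrates to $2A$ over $\mathbb R$, so $\int g_a=A$. Integration against $2se^{-2sy}dy$ on $(0,\infty)$ and symmetry give
\[
 \int e^{-2sg_a}=P(|\zeta+\xi|\geq A)=2\int_A^\infty f_0(y)\,dy,
\]
where $f_0$ is the density of $\zeta+\xi$. Convolutions and tail integrals of log-concave densities are log-concave. The logarithm of the right side is therefore concave in $A$. At $A=0$ it vanishes and has derivative $-2f_0(0)=-2s\,\E e^{-2s|\zeta|}$. The substitution $v=e^{-y}$ shows that $\E e^{-2s|\zeta|}=\kappa(s)$.
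\end{proof}

The next lemma is a circle version of Talenti-type comparison for the fractional Laplacian \citep[compare][]{diblasio}. Write $U^*$ for the symmetric decreasing rearrangement of $U$. We use the inequality $\int f_1\Pi_vf_2\leq\int f_1^*\Pi_vf_2^*$ for nonnegative $f_1,f_2$ and $0<v<1$ \citep{baernstein}.

\begin{lemma}[Symmetrization]\label{lem:sym}
Let $U$ be real-analytic on $\T$ and $0<a<1$. There is $\theta\geq0$ such that $(\theta,U)$ and $(g_a,U^*)$ have the same joint distribution and
\[
 \int\theta\,\cD U\geq U^*(0)-U^*(a/2).
\]
\end{lemma}
\begin{proof}
If $U$ is constant, take $\theta=g_a$. Otherwise its level sets are finite, and $\theta(t)=g_a(\tfrac12|\{U>U(t)\}|)$ has the required joint distribution. Adding a constant, we may assume $U\geq0$. Since $\int\theta U=\int g_aU^*$, the rearrangement inequality yields
\[
 \int\theta(U-\Pi_vU)\geq\int g_a(U^*-\Pi_vU^*)=\int U^*(g_a-\Pi_vg_a).
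\]
Multiply by $2/(1-v)$ and let $v\uparrow1$. The left side tends to $\int\theta\,\cD U$. Comparing Fourier coefficients in \eqref{eq:Dg} gives
\[
 2(g_a-\Pi_vg_a)=\int_v^1\Pi_r(\delta_0-\varpi)\,\frac{dr}r.
\]
Because $U^*$ is continuous, the right side of the inequality tends to $U^*(0)-\int U^*d\varpi$. Finally, $U^*\leq U^*(a/2)$ on $E_a$.
\end{proof}

\subsection*{Polynomials that are small on the sample}
Let $Q(N,m,L)$ be the probability that some polynomial $p$ of degree at most $N$ satisfies $\max_\T|p|\geq e^L$ while $|p|\leq1$ at $m$ i.i.d.\ uniform points. It decreases in $m$ and $L$.

\begin{lemma}[Large-deviation bound]\label{lem:ld}
Suppose $s>0$, $c\kappa(s)>1$ and $\ell_0>0$. There is $C$ such that $Q(N,m,L)\leq Ce^{-2sL}$ for all $N\geq1$, $m\geq cN$ and $L\geq\ell_0N$.
\end{lemma}
\begin{proof}
We may take $m=\lceil cN\rceil$, which is at least $N+1$.

\emph{Step 1: reduction to $L$ proportional to $N$.}
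Choose $N+1$ sample points maximizing the absolute Vandermonde determinant. Their Lagrange polynomials are bounded by one on the entire sample. On the event defining $Q$, one of them has supremum at least $e^L/(N+1)$. It is a multiple of a monic polynomial $w$ whose $N$ zeros are sample points. Since $|w|\leq2^N$ on $\T$, it follows that $|w|\leq4^Ne^{-L}$ on the sample.

Cartan's lemma covers $\{|w|\leq y^N\}$ by discs of total radius at most $2ey$ \citep{levin}. A union bound over the choice of zeros gives
\begin{equation}\label{eq:crude}
 Q(N,m,L)\leq\binom mN(Ce^{-L/N})^{m-N}\leq e^{C_1N-(c-1)L}.
\end{equation}
Chebyshev's integral inequality in \eqref{eq:kappa} gives $\kappa(s)\leq1/(1+2s)$, so $c-1>2s$. Thus \eqref{eq:crude} proves the lemma for bounded $N$, and for $L\geq\ell_1N$ with $\ell_1$ large. We will show that
\begin{equation}\label{eq:ld}
 \limsup_{N\to\infty}N^{-1}\log Q(N,\lceil cN\rceil,\ell N)\leq-2s\ell\qquad\text{for each }\ell>0.
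\end{equation}
Applying \eqref{eq:ld} with a slightly larger $s$ on a sufficiently fine finite grid in $[\ell_0,\ell_1]$ then covers the remaining range.

\emph{Step 2: thinning and compactness.}
Fix $0<\epsilon<\ell/2$. Choose $a_1<1$ with $\{c\kappa(s)-1\}A_{a_1}\geq\ell$. Then choose $\delta>0$ so that $c\log(y+2\delta)\leq c\log y+\epsilon$ for all $y\geq1-a_1$.

Retain $t_j$ if its distance from every earlier point is at least $\delta/m$. Let $\rho_N$ put mass $1/N$ at each retained point. For $\theta\geq0$, define
\[
 \cJ(\theta,\rho)=2s\int\theta\,d\rho+c\log\Big(\int e^{-2s\theta}+2\delta\Big).
\]
Given its predecessors, a point is discarded with probability at most $2\delta$. Successive conditioning gives
\[
 \E e^{-2sN\int\theta\,d\rho_N}\leq\min\Big\{1,\int e^{-2s\theta}+2\delta\Big\}^m
 \leq\Big(\int e^{-2s\theta}+2\delta\Big)^{cN}.
\]
Hence $P\{\cJ(\theta,\rho_N)<-y\}\leq e^{-Ny}$ for each fixed $\theta$.

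Let $\mathcal L$ be the set of weak limits of $\rho_N$, along sequences $N\to\infty$ of configurations in the event in \eqref{eq:ld}. This set is compact. We claim that each $\rho\in\mathcal L$ admits a continuous $\theta\geq0$ with
\begin{equation}\label{eq:claim}
 \cJ(\theta,\rho)<-2s\ell+(6s+2)\epsilon.
\end{equation}
For fixed $\theta$, this inequality defines a weakly open set of measures. Finitely many such sets cover $\mathcal L$. For large $N$, their union contains every $\rho_N$ arising from the event, since otherwise a subsequence would converge outside $\mathcal L$. A union bound and $\epsilon\downarrow0$ then give \eqref{eq:ld}. It remains to prove the claim.

\emph{Step 3: the limiting potential.}
Fix $\rho\in\mathcal L$ and corresponding polynomials $p_N$, scaled so that $\max_\T|p_N|=e^{\ell N}$. Separation implies that $\rho$ has a bounded density, also denoted by $\rho$. Reflect exterior zeros into the disc and add zeros at the origin if needed. On $\T$ we can then write
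\[
 u_N(z):=N^{-1}\log|p_N(z)|=\gamma_N+\int\log|z-\alpha|\,d\nu_N(\alpha),
\]
where $\nu_N$ is the normalized counting measure of $N$ zeros in the closed unit disc. The integral has mean zero and is at most $\log2$, so $\ell-\log2\leq\gamma_N\leq\ell$. Pass to a subsequence with $\gamma_N\to\gamma$ and $\nu_N\to\nu$ weakly, and set $u=\gamma+\int\log|\cdot-\alpha|\,d\nu\in L^2(\T)$.

For $r<1$, \eqref{eq:log} shows that $\Pi_ru_N\to\Pi_ru$ uniformly. On $\T$ we also have $|z-r\alpha|^2-r|z-\alpha|^2=(1-r)(1-r|\alpha|^2)\geq0$. Therefore
\begin{equation}\label{eq:max}
 \max\Pi_ru\geq\ell+\tfrac12\log r.
\end{equation}

We next prove
\begin{equation}\label{eq:sat}
 \nu\geq\rho\,\1\{u>0\},
\end{equation}
a form of the saturation property of discrete extremal polynomials \citep{rakhmanov}. Split $\rho_N=\rho_N'+\rho_N''$, where $\rho_N'$ carries the retained points within Euclidean distance $\delta/m$ of a zero. Along a subsequence the two parts converge to $\rho'$ and $\rho''$. Retained points are at least $4\delta/m$ apart in the plane, so each zero is near at most one of them. Thus $\rho'\leq\nu$.

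For every zero $\alpha$ and every $y>0$, we have $\rho_N''\{|z-\alpha|\leq y\}\leq C_\delta y$. Indeed, the left side vanishes for $y<\delta/m$, and separation gives the bound otherwise. Hence $\log|z-\alpha|$ is uniformly integrable under $\rho_N''\otimes\nu_N$. It is continuous off the diagonal, which is null for $\rho''\otimes\nu$. Consequently, for continuous $f\geq0$,
\[
 \int fu\,d\rho''=\lim\int fu_N\,d\rho_N''\leq0,
\]
because $u_N\leq0$ on the sample. Thus $\rho''\{u>0\}=0$, which proves \eqref{eq:sat}.

\emph{Step 4: choice of $\theta$.}
Take $r$ close to one and put $U=\Pi_ru$. By \eqref{eq:log} and \eqref{eq:sat},
\begin{equation}\label{eq:DU}
 \cD U\leq1-\Pi_r(\rho\,\1\{u>0\}).
\end{equation}
Let $a=\min\{a_1,|\{U>\epsilon\}|\}$, which is positive by \eqref{eq:max}. Take $\theta$ from Lemma~\ref{lem:sym}. If $a<a_1$, then $U^*(a/2)=\epsilon$, and \eqref{eq:max} gives $\int\theta\,\cD U\geq\ell-2\epsilon$. If $a=a_1$, then $\int\theta\,\cD U\geq0$. In both cases,
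\begin{equation}\label{eq:both}
 \int\theta\,\cD U+\{c\kappa(s)-1\}A_a\geq\ell-2\epsilon.
\end{equation}

The function $\theta$ vanishes off $\{U>\epsilon\}$, and $\|\theta\|_2\leq\|g_{a_1}\|_2$. As $r\uparrow1$, we have $\Pi_r(\rho\1\{u>0\})\to\rho\1\{u>0\}$ in $L^2$ and $|\{U>\epsilon,\ u\leq0\}|\to0$. Since $\rho$ is bounded, Cauchy--Schwarz and \eqref{eq:DU} give, for $r$ close enough to one,
\[
 \int\theta\rho\leq\int\theta\,\Pi_r(\rho\,\1\{u>0\})+\epsilon\leq A_a-\int\theta\,\cD U+\epsilon.
\]
Also $\int e^{-2s\theta}=\int e^{-2sg_a}\geq1-a_1$. Lemma~\ref{lem:arc}, the choice of $\delta$ and \eqref{eq:both} now yield
\[
 \cJ(\theta,\rho)\leq2s\Big(A_a-\int\theta\,\cD U+\epsilon\Big)-2sc\kappa(s)A_a+\epsilon
 \leq-2s\ell+(6s+1)\epsilon.
\]
Approximating $\theta$ in $L^1$ by a continuous nonnegative function proves \eqref{eq:claim}.
\end{proof}

\subsection*{Tail of the variance factor}
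\begin{proof}[Proof of Theorem~\ref{thm:tail}(i)]
We reduce to Lemma~\ref{lem:ld} by localization and periodization. Choose $s_1\in(s,s(c))$ and $0<\epsilon\leq1/8$ such that $(1-2\epsilon)s_1\geq s$ and $c_1\kappa(s_1)>1$, where $c_1=c(1-\epsilon)/(1+2\epsilon)$. Fix an integer $k>1/(4s)$ and put $R=\max\{2s/\epsilon^2,10/\epsilon\}$. It suffices to consider $x=e^{2L}$ with $L$ above a constant depending only on these choices.

If $\Lambda>e^{2L}$, some $f\in\cS_q$ has $|f(0)|\geq e^L$ and $|f|\leq1$ on the sample. Put $F=f\cF_M^k$ with $M=\lceil\epsilon q/(2k)\rceil$. Then $F$ has trigonometric degree at most $(1+\epsilon)q/2$, satisfies $\|F\|_\infty\geq e^L$, and obeys $|F(t)|\leq C(1+q|t|)^{-2k}$ on the sample.

The maximum of $|F|$ is attained within $1/q$ of $j/q$ for some integer $|j|\leq q/2$. Set $L_j=L+2k\log(1+|j|)$. In the window $|t-j/q|\leq RL_j/q$, we have $1+|j|\leq(1+q|t|)(1+RL_j)$. Every sample point in this window therefore satisfies
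\begin{equation}\label{eq:window}
 |F(t)|\leq C(1+RL_j)^{2k}e^{-L_j}\|F\|_\infty\leq e^{-(1-\epsilon)L_j}\|F\|_\infty.
\end{equation}
Let $\mathcal E_j$ be the event that some $F$ of this degree has $\|F\|_\infty=1$, attains this norm within $1/q$ of $j/q$, and satisfies the final bound in \eqref{eq:window}. We show that $P(\mathcal E_j)\leq Ce^{-2sL_j}$. Summing over $j$ finishes the proof, since $4ks>1$.

Write $W=2RL_j$. We use Lemma~\ref{lem:ld} with $c_1$, $s_1$ and $\ell_0=1/(4R)$. If $W\geq q$, the window is the whole circle, and the lemma applies with $N=\lfloor(1+\epsilon)q\rfloor$.

If $W<q$, use the real coordinate $y=qt-j$ and define
\[
 \psi(y)=\left\{\frac{\sin(\pi\epsilon y/J)}{\pi\epsilon y/J}\right\}^J,\quad J=\lceil L_j\rceil,\qquad
 \widetilde F(y)=\sum_{l\in\mathbb Z}(F\psi)(y+lW).
\]
The frequencies of $F\psi$ are at most $(1+2\epsilon)/2$ in absolute value. Hence $\widetilde F$ is a trigonometric polynomial of period $W$, corresponding to algebraic degree at most $N=\lfloor(1+2\epsilon)W\rfloor$. For $|y|\leq W/2$,
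\[
 |\widetilde F-F\psi|\leq2\sum_{l\geq1}\left\{\frac J{\pi\epsilon RL_j(2l-1)}\right\}^J\leq e^{-L_j}.
\]
As $\psi$ is close to one on $[-1,1]$, we obtain $\|\widetilde F\|_\infty\geq1/2$. At sample points in the window, $|\widetilde F|\leq2e^{-(1-\epsilon)L_j}$. The ratio of these bounds is at least $e^{(1-2\epsilon)L_j}$.

The number of points in the window is binomial with mean at least $cW$. It is at least $(1-\epsilon)cW\geq c_1N$, except with probability at most $e^{-\epsilon^2W/2}\leq e^{-2sL_j}$. Given this number, the points are i.i.d.\ uniform over one period. Since $(1-2\epsilon)L_j\geq\ell_0N$, Lemma~\ref{lem:ld} gives the required bound.
\end{proof}

\begin{lemma}[Thinly sampled intervals]\label{lem:lower}
If $q\to\infty$, $m/q\to c\in(1,\infty)$, $L\to\infty$ and $L=o(q)$, then both $P(\Lambda>e^{2L})$ and $H_{q,m}(e^{-2L})$ are at least $e^{-\{2s(c)+o(1)\}L}$.
\end{lemma}
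\begin{proof}
Put $s=s(c)$ and $\Psi(v)=2\pi v\{1-c\kappa(v)\}$. Then $\Psi(s)=0$ and $\gamma:=\Psi'(s)/2=-\pi sc\kappa'(s)>0$. Fix $0<\epsilon<\gamma/2$, and set $M=\lfloor(\gamma-2\epsilon)q/L\rfloor$ and $W=q/M$. Both tend to infinity, with $W\sim L/(\gamma-2\epsilon)$. Take $a=2/M$ and drop the subscript from $G_a,E_a,\Omega_a,g_a,A_a$. Define
\[
 S=(q-M)A-\sum_{j=1}^mg(t_j).
\]

Since $A\sim\pi/M$, Lemma~\ref{lem:arc} gives $W^{-1}\log\E e^{2vS}\to\Psi(v)$ for each $v>0$. Tilt the sampling law by $e^{2sS}$. Differentiability of $\Psi$ and Chernoff's inequality imply $S/W\to\gamma$ in probability under the tilted law. Each point then falls in $G$ with probability at most $|G|=2/M$. By Markov's inequality, the event
\[
 \mathcal E=\big\{|S/W-\gamma|\leq\epsilon,\ \#\{j:t_j\in G\}\leq10cW\big\}
\]
eventually has tilted probability at least $1/2$. Undoing the tilt gives
\begin{equation}\label{eq:tilt}
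 P(\mathcal E)\geq e^{-2s(\gamma+\epsilon)W+o(W)}.
\end{equation}

We now use a weighted Faber polynomial \citep[compare][]{widom}. For $w\in\Omega$, let $\varphi_w$ map $\Omega$ conformally onto the unit disc with $\varphi_w(w)=0$. Symmetry of the Green function gives $|\varphi_w(1)|=e^{-g(w)}$. Put
\[
 \chi(z)=\frac1M\sum_{k=0}^{M-1}z^k,\qquad
 F(z)=\chi(z)\,\varphi_\infty(z)^{-(q-M)}\prod_{j:\,t_j\in G}\varphi_{z_j}(z).
\]
Then $|F(1)|=e^S$, and $F$ vanishes at the sample points in $G$. Its boundary values $F_{\rm in},F_{\rm out}$ on the two sides of $E$ have modulus $|\chi|$. Let $p$ be its polynomial part at infinity, which has degree $q-1$. Cauchy's formula gives
\[
 F(z)-p(z)=\frac1{2\pi\mathrm i}\int_E\frac{F_{\rm in}(w)-F_{\rm out}(w)}{w-z}\,dw,\qquad z\in\Omega.
\]
At a point of $E$ at circular distance $y/M$ from $G$, we have $|\chi|\leq\min(\pi y,1)/(1+y)$. Hence on $G$,
\[
 |F-p|\leq C\int_0^\infty\frac{\min(\pi y,1)}{y(1+y)}\,dy\leq C'.
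\]
The inner boundary value of the Cauchy integral is the orthogonal projection of the jump onto nonnegative frequencies. Since $\|\chi\|_2^2=1/M$, it follows that $\int_E|p|^2\leq9/M$.

Both $p$ and $\mathcal E$ are determined by the points in $G$. Given these, the other points are uniform on $E$. By Markov's inequality, on a subevent of $\mathcal E$ with at least half its probability,
\[
 \sum_j|p(z_j)|^2+q\int_E|p|^2\leq CW,\qquad |p(1)|\geq e^{(\gamma-\epsilon)W}-C'.
\]
Rescale $p$ so that the first quantity is at most one. Then $|p(1)|>e^L$ eventually, so $\Lambda>e^{2L}$ on this subevent.

On the same subevent, $q\|p\|_2^2\geq|p(1)|^2>e^{2L}$ and $\int_G|p|^2\geq\|p\|_2^2/2$. With $\lambda=e^{-2L}$, \eqref{eq:ridge} gives $\int_GR_\lambda(t,t)\,dt\geq1/(4q)$. Taking expectations and using $q|G|=2W$ yields $H_{q,m}(\lambda)\geq P(\mathcal E)/(16W)$. Both assertions follow from \eqref{eq:tilt} on letting $\epsilon\downarrow0$.
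\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tail}(ii)--(iii)]
Part (ii) follows from part (i), Lemma~\ref{lem:lower} and continuity of $s(\cdot)$.

Since $\tr\Gamma=m$, we have $\E\Lambda=q^{-1}\E\tr\Gamma^{-1}\geq q/m$. If $c>c_*$, part (i) bounds the mean variance factor of $\lceil cq\rceil$ points by a constant. Form $k=\lfloor m/\lceil cq\rceil\rfloor$ disjoint blocks of this size. The average of their least-squares fits is unbiased, so the Gauss--Markov theorem gives $\E\Lambda\leq C/k\leq C'q/m$.

Let $c<c_*$, and suppose $\log^+\E\Lambda=o(q)$ along a subsequence. Choose $L\to\infty$ with $L=o(q)$ and $\log^+\E\Lambda=o(L)$. Lemma~\ref{lem:lower} gives $\log\E\Lambda\geq2\{1-s(c)+o(1)\}L$, a contradiction.
\end{proof}

\subsection*{Smallest eigenvalue in fixed dimension}
\begin{lemma}[Colliding times]\label{lem:fixed}
Fix $m\geq q\geq3$. Put $\alpha=(m-1)/\{2(q-1)\}$ and $k=(q-2)\1\{m=q\}$. As $\lambda\downarrow0$,
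\[
 P\{\lambda_{\min}(\Gamma)\leq\lambda\}\asymp\lambda^\alpha\log^k(1/\lambda).
\]
\end{lemma}
\begin{proof}
Order the circular spacings as $d_0\geq d_1\geq\cdots\geq d_{m-1}$. Cut the circle at the $q$ largest spacings and choose one point from each resulting group. Cutting at $d_0$ orders the groups along a line.

Fix one chosen point. Its circular distance to any other chosen point is at least the spacing that borders the latter's group on the side facing the fixed point. These spacings are $d_1,\ldots,d_{q-1}$, each used once. Thus the product of its $q-1$ distances is at least $\prod_{l=1}^{q-1}d_l$. Lagrange interpolation gives $\lambda_{\min}(\Gamma)\geq C^{-1}\prod_{l=1}^{q-1}d_l^2$.

Uniform spacings have a bounded density on the simplex. The law of $(d_1,\ldots,d_{m-1})$ is therefore dominated by a constant times the law of the decreasing order statistics $V_l$ of $m-1$ uniforms. R\'enyi's representation gives
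\[
 -\log\prod_{l=1}^{q-1}V_l\overset d=\sum_{l=1}^{q-1}\frac{q-l}{m-l}\,e_l,
\]
with independent standard exponentials $e_l$. If $m>q$, the first coefficient is strictly the largest, so the tail at $y$ is $O(e^{-2\alpha y})$. If $m=q$, the sum is gamma with tail $O(y^{q-2}e^{-y})$. Taking $y=\tfrac12\log\{1/(C\lambda)\}$ proves the upper bound.

For the lower bound, monic polynomials have $L^2(\T)$ norm at least one. If $m>q$, use $(z-z_1)^{q-1}$ on the event that all points lie within a small multiple of $\lambda^{1/\{2(q-1)\}}$ of $z_1$. This event has probability of order $\lambda^\alpha$. If $m=q$, use $\prod_{l=2}^q(z-z_l)$. Its only nonzero sample value is bounded by a constant times $\prod_{l=2}^q2|t_l-t_1|$, a product of $q-1$ independent uniforms. The gamma tail completes the proof.
\end{proof}

\subsection*{Risk bounds}
\begin{proposition}[Reduction to the design]\label{prop:risk}
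The following bounds hold with constants independent of $n,q,m$ and $\lambda\in(0,1]$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Let $m\geq q$ and $\overline H=\E\min(1,\lambda\Lambda)$. Uniformly over $\cP_{q,m}$,
\begin{align*}
 \|\widehat\tau-\tau_0\|_2&=O_p\big[\{(1+\E\Lambda)/n\}^{1/2}\big],\\
 \|\widehat\tau_\lambda-\tau_0\|_2&=O_p\big[n^{-1/2}+\overline H+\{\overline H/(n\lambda)\}^{1/2}\big].
\end{align*}
\item Let $q'\leq q$ be odd, $M=1+(q-q')/2$ and $H=H_{q',m}(\lambda)$. Then
\[
 r_n\geq C^{-1}(M/q)^{1/2}\min\big[H,\{H/(n\lambda)\}^{1/2}\big].
\]
\end{enumerate}
\end{proposition}
\begin{proof}
(i) First consider $\widehat\tau^{\full}$. Given the training data, subtract $D_i\tau_0$ from each summand of \eqref{eq:est} in a fold. The resulting terms are i.i.d.\ and uniformly bounded, with mean
\[
 \E_X\left[\frac{\widehat\pi(X)-\pi_0(X)}{1-\widehat\pi(X)}\{\widehat\mu(X)-\mu_0(X)\}\right].
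\]
Both bin learners have integrated squared risk $O(n^{-2/3})$, with constants depending only on the density, overlap, moment and Lipschitz bounds \citep[proof of Proposition~3]{nie}. Cauchy--Schwarz makes the displayed mean $O_p(n^{-2/3})$ in $L^2$. Conditional Chebyshev bounds then give $\|\widehat\tau^{\full}-\tau_0\|_2=O_p(n^{-1/2})$ uniformly.

Next write $\widehat\tau[\Delta]=\sum_i\omega_i\Delta_i$, where the weights depend only on covariates, treatments and folds. With probability tending to one uniformly, each bin contains order $n^{2/3}$ units of each group in every fold. Each training control then has total weight $O(1)$ in the held-out predictions. Hence $\max_i|\omega_i|\leq C/n$.

Condition on all covariates, treatments and folds, and let $e_i$ be the input curve minus $\Delta Y_i$. These errors are independent. For least squares, $e_i(t)$ has mean zero and variance $2\sigma^2\E\Lambda$ if this is finite. For trimming, boundedness and Assumption~\ref{ass:times} give
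\[
 |\E e_i(t)|\leq2B\,P(\lambda\Lambda>1)\leq2B\overline H,\qquad
 \E e_i(t)^2\leq4(\sigma^2/\lambda+B^2)\overline H.
\]
Integrating the second moment of $\sum_i\omega_ie_i(t)$ over $t$ proves (i).

(ii) We use Assouad's method. Form $R_\lambda$ in dimension $q'$ from a unit's post-period times. For $k=0,\ldots,M-1$, define the random curve
\[
 f_k(t)=\cF_M(t-k/M)\,R_\lambda(t,k/M)\in\cS_q.
\]
Since $|R_\lambda|\leq1$, we have $\sum_k|f_k|\leq1$. The matrix inequality $\Gamma(\lambda I+\Gamma)^{-2}\preceq(\lambda I+\Gamma)^{-1}$ gives
\[
 \E\sum_jf_k(t_{1j})^2\leq\lambda H,\qquad\text{while}\qquad \E f_k(k/M)=H.
\]
The means $\bar f_k=\E f_k$ are the translates of $\bar f_0$ by $k/M$. By Bernstein's inequality, $|\bar f_0|\geq H/2$ on an interval of length $1/(\pi q)$ centered at a maximizer of $|\bar f_0|$. Its translates $I_k$ are disjoint, and $\|\bar f_k\|_{L^2(I_k)}\geq d:=H/(2\sqrt{\pi q})$.

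Let $X$ be uniform and $D$ be Bernoulli$(1/2)$, independent of each other and of the times. For $\eta\in\{0,1\}^M$, let $P_\eta$ have zero baseline and untreated curves, and
\[
 Y_1=D\beta\sum_k\eta_kf_k,\qquad \beta=\min(B,\sigma)\min\{1,(n\lambda H)^{-1/2}\}.
\]
Then $P_\eta\in\cP_{q,m}$, with target $\tau_\eta=\beta\sum_k\eta_k\bar f_k$. If $\eta$ and $\eta'$ differ only in coordinate $k$, their $n$-unit laws have Kullback--Leibler divergence at most $n\beta^2\lambda H/(4\sigma^2)\leq1/4$. By Pinsker's inequality, their total variation distance is below $1/2$.

Any estimator is at distance at least $\beta d/2$ in $L^2(I_k)$ from one of $\tau_\eta$ and $\tau_{\eta'}$. Under uniform $\eta$, the number of intervals with an error this large thus has expectation at least $M/4$. Being at most $M$, this number is at least $M/8$ with probability at least $1/7$. On that event the squared $L^2$ error is at least $M\beta^2d^2/32$, which proves (ii).
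\end{proof}

\subsection*{Minimax rates}
\begin{proof}[Proof of Theorem~\ref{thm:growing}]
If $c>c_*$, Theorem~\ref{thm:tail}(iii) gives $\E\Lambda=O(1)$. If $c\leq c_*$ and $0<s<s(c)$, Theorem~\ref{thm:tail}(i), with a slightly smaller ratio, gives
\[
 \overline H=\int_0^1P(\Lambda>v/\lambda)\,dv\leq C\lambda^s.
\]
Proposition~\ref{prop:risk}(i) yields both upper bounds.

For the lower bounds, fix $0<\epsilon<1$ and choose odd $q'\sim(1-\epsilon)q$, so that $M/q\to\epsilon/2$. Jensen's inequality in \eqref{eq:ridge} gives $H_{q',m}(\lambda)\geq\lambda/(\lambda+m/q')$. Taking $\lambda=n^{-1/2}$ in Proposition~\ref{prop:risk}(ii) proves $r_n\gtrsim n^{-1/2}$.

Now put $s'=s\{c/(1-\epsilon)\}$ and $\lambda=n^{-1/(1+s')}$. Because $\log n=o(q)$, Lemma~\ref{lem:lower} gives $H_{q',m}(\lambda)\geq\lambda^{s'+o(1)}$. Hence $r_n\geq n^{-s'/(1+s')+o(1)}$. Let $\epsilon\downarrow0$.
\end{proof}

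\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Use $q'=q$ in Proposition~\ref{prop:risk}. If $m<q$, then $H_{q,m}(\lambda)\geq1-m/q$ for all $\lambda$. Taking $\lambda=1/n$ gives a constant lower bound, and the target is bounded.

For $m\geq q$, put $\Phi(\lambda)=\E\min\{1,\lambda/\lambda_{\min}(\Gamma)\}$. Then $\overline H\leq\Phi\leq2qH_{q,m}$. Integrating Lemma~\ref{lem:fixed} gives
\[
 \Phi(\lambda)\asymp\begin{cases}
 \lambda^\alpha\log^k(1/\lambda),&\alpha<1,\\
 \lambda\log(1/\lambda),&\alpha=1,\\
 \lambda,&\alpha>1.
 \end{cases}
\]
Choose $\lambda$ with $n\lambda\Phi(\lambda)=1$. Since $\Phi(\lambda)\gtrsim\lambda$, we have $\Phi(\lambda)\gtrsim n^{-1/2}$, and the two parts of Proposition~\ref{prop:risk} give $r_n\asymp\Phi(\lambda)$. Solving for $\lambda$ yields the stated rates. Finally, $\alpha>1$ is equivalent to $m\geq2q$, and then $\E\Lambda\leq\E\lambda_{\min}(\Gamma)^{-1}<\infty$.
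\end{proof}

\subsection*{Confidence bands and untrimmed fits}
\begin{proof}[Proof of Corollary~\ref{cor:band}]
We use the fully observed case of Theorems~3--4 and Proposition~3 of \citet{nie}. These results assume i.i.d.\ records, identification, our conditions on $X$ and $\pi_0$, and an outcome regression that is Lipschitz in the Sobolev space $H^1$. They also require square-integrable $H^1$ outcomes, bounded conditional second moments of control residuals, and pointwise influence-function variances bounded away from zero. They give the influence-function expansion and Gaussian limit in $C[0,1]$. The band is valid if the limiting studentized supremum has a continuous, strictly increasing distribution near the required quantile.

Let $e=\widehat Y_1-\widehat Y_0-\Delta Y$. It has mean zero given the covariate, treatment, curves and times. Lemma~\ref{lem:fixed} and norm equivalence on $\cS_q$ show that $\E(\|e\|_{H^1}^2\mid X,D)$ is a finite constant. Thus $(\Delta Y+e,D,X)$ is a fully observed record with the same $\pi_0$, $\mu_0$ and $\tau_0$, and it satisfies the moment and Lipschitz conditions.

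Its influence function is $\phi+w_0e/p_0$, whose two terms are uncorrelated. The identities $\E\{e(t)^2\mid X,D\}=2\sigma^2\E\Lambda$ and $\E w_0^2=\E\{\pi_0/(1-\pi_0)\}$ give the stated variance, which is bounded away from zero. The limiting studentized supremum is a norm of a finite-dimensional standard Gaussian vector. Conditioning on that vector's direction shows that its distribution is continuous and strictly increasing on $(0,\infty)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fail}]
Put $s=s(c)$ and assume without loss of generality that $\epsilon<1/s$. Given covariates and treatments, the $\Lambda_{i1}(t)$ are i.i.d. By Theorem~\ref{thm:tail}(ii), each exceeds $n^{1/s-\epsilon}$ with probability $n^{-1+s\epsilon+o(1)}$. With probability tending to one, this happens for some treated unit. That unit's weight in \eqref{eq:est} is at least $1/n$.

Given everything except the measurement errors, $\widehat\tau(t)$ is then Gaussian with standard deviation at least $\sigma n^{1/(2s)-1-\epsilon/2}$. Its conditional probability of lying within $n^{1/(2s)-1-\epsilon}$ of $\tau_0(t)$ is $O(n^{-\epsilon/2})$.
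\end{proof}
\end{document}
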